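# SQCQP type methods with one norm per constraint: optimal complexity and the limits of acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in which the objective and each of the $m$ constraints has a Lipschitz continuous $p$-th derivative with respect to its own Euclidean seminorm. This setting is natural for sequential quadratically constrained quadratic programming (SQCQP) and its higher-order analogues, which model every function separately.

Suppose first that each function is also uniformly convex of degree $p+1$ in its seminorm, with condition number at most $\kappa$. From a feasible point, the basic non-accelerated method reaches relative accuracy $\varepsilon$ in $\mathcal O(\kappa^{1/p}\log(1/\varepsilon))$ iterations. Our main result is that this is optimal. For large $\kappa$ and $\varepsilon\le 1/16$, every randomized method that uses local information needs $\Omega(\kappa^{1/p}\log(1/\varepsilon))$ rounds, on instances of polynomial size with $m=\mathcal O(\kappa^{3/p}\log^3(1/\varepsilon))$. Acceleration, which gives the exponent $2/(3p+1)$ for a single function, is therefore impossible.

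Suppose instead that the diameter of the domain in each seminorm is known. We give an accelerated method whose error in each function is $\mathcal O(k^{-(p+1)})$ times that function's own constant. The number of constraints and the Lagrange multipliers enter only through a logarithm. For $m>k$, this rate is optimal up to the logarithm.

2020 Mathematics Subject Classification: 90C25, 90C30, 90C60.

Key words: convex programming, SQCQP, complexity, lower bounds, acceleration, higher-order methods.

## 1 Introduction

Our subject is the worst-case complexity of the convex program

$$f^*:=\min\{f_0(x):\ x\in X,\ f_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is a known compact convex set and $f_0,\dots,f_m$ are smooth convex functions given by an oracle.

SQCQP methods [9, 19] replace every $f_i$ by a quadratic model of its own. Alves, Monteiro and Svaiter [1] identified a benefit of doing so: the complexity bound for their re-SQCQP method, unlike that for their re-SQP method, does not involve the size of the Hessians. Their bound still measures all the functions in one Euclidean norm, as do the accelerated methods for constrained problems in [6, 15, 21].

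An SQCQP subproblem has no need for a common norm. Each function can be measured in the norm that suits it, which leads to the following question.

*If every function in (1) is well behaved in its own Euclidean norm, is the program as easy as its worst function?*

The first-order case shows what is at stake. Suppose that

$$Q_i\preceq\nabla^2f_i(x)\preceq\kappa Q_i\qquad\forall x\in\mathbb R^n,\ i=0,\dots,m,$$

where the matrices $Q_i\succeq0$ are known but unrelated to each other. Any one of these functions, and any fixed nonnegative combination of them, can be minimized in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The same bound holds for their maximum when all the $Q_i$ are equal [15, Section 2.3]. With derivatives of order $p$, acceleration gives the exponent $2/(3p+1)$ for a single function, up to logarithms [10, 12]. One might expect these rates to carry over to (1). They do not.

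**Linear rates cannot be accelerated.** Let each $f_i$ have a Lipschitz $p$-th derivative and be uniformly convex of degree $p+1$, with condition number at most $\kappa$ in its own seminorm. Let a feasible starting point be given. For $\kappa$ above a constant depending on $p$ and $\varepsilon\le1/16$, the worst-case number of oracle rounds needed for relative accuracy $\varepsilon$ is

$$\Theta\big(\kappa^{1/p}\log(1/\varepsilon)\big),$$

and the basic method attains it (Theorems 2.2 and 3.5). The exponent is thus $1$ instead of $1/2$ for $p=1$, and $1/2$ instead of $2/7$ for $p=2$. The lower bound covers randomized methods that query each function at different points and see all its local information. The hard instances have a linear objective and size polynomial in $\kappa$ and $\log(1/\varepsilon)$.

**Sublinear rates can be accelerated.** Drop uniform convexity, and let $D_i$ be a known bound on the diameter of $X$ in the $i$-th seminorm. If $L_i$ denotes the Lipschitz constant of $D^pf_i$ and (1) has a Lagrange multiplier, we obtain

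$$f_0(x_k)-f^*=\mathcal O\Big(\frac{L_0D_0^{p+1}}{k^{p+1}}\Big),\qquad f_i(x_k)\le\mathcal O\Big(\frac{L_iD_i^{p+1}\log(m(7+5Y))}{k^{p+1}}\Big),$$

where $Y$ is a scale-free size of the multiplier (Theorem 4.3). For $m>k$ this is optimal up to the logarithm (Theorem 4.4). Restarting the method would seem to contradict the first result. Corollary 4.5 shows what is missing: the distance to the solution in each separate seminorm.

We now discuss earlier work. The basic method is of the moving-balls type [3]. Doikov and Nesterov [6] proved its linear rate in a common norm, and the argument adapts directly, so we claim no novelty for Theorem 2.2. For $p=1$ and a common norm, accelerated methods for constrained problems appear in [15, 20, 21]. Acceleration is known to fail for a single function in certain non-Euclidean geometries [8, 11]. Those results do not apply here, since all our seminorms are Euclidean. Our lower bound uses a randomly hidden chain with a radial mask, as in parallel lower bounds [4, 13], together with the polynomial set systems of [17].

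Without a common norm, contracting-point methods give the rate $\mathcal O(k^{-p})$ [7]. With a common norm, contraction combined with a proximal term gives accelerated rates [6]; see [5] for a version with one quadratic subproblem per iteration when $p=2$. We combine this idea with multiplicative weights [2]. The resulting potential resembles Sherman's area-convex regularizer [18].

**Organization of the paper.** Section 2 states the assumptions and analyzes the basic method. Section 3 proves that this method is optimal. Section 4 treats the case of known diameters. The appendix constructs an auxiliary function used in both lower bounds.

## 2 Convex programs with one norm per constraint

**Notation.** The Euclidean norm is $\|\cdot\|$, and $t_+:=\max\{t,0\}$. The integer $p\ge1$ is fixed, and constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $p$. For $i=0,\dots,m$, a matrix $Q_i\succeq0$ is given, and $\|h\|_i:=\langle Q_ih,h\rangle^{1/2}$.

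### 2.1 Assumptions and approximations

The following two conditions are always in force:

A.1) $X$ is compact and convex, (1) is feasible, and each $f_i:\mathbb R^n\to\mathbb R$ is convex and $p$ times continuously differentiable;

A.2) there are known constants $L_i\ge0$ such that, for all $x,x',h_1,\dots,h_p$,
$$\big|(D^pf_i(x')-D^pf_i(x))[h_1,\dots,h_p]\big|\le L_i\|x'-x\|_i\,\|h_1\|_i\cdots\|h_p\|_i .$$

We add one of the next two conditions as needed:

A.3) there is $\kappa\ge1$ such that, for all $i,x,x'$,
$$f_i(x')\ge f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\frac{L_i}{\kappa}\|x'-x\|_i^{p+1};$$

A.4) there are known constants $D_i>0$ such that $\|x'-x\|_i\le D_i$ for all $x,x'\in X$.

Three comments are in order. First, these conditions are invariant under affine changes of variables and under rescaling of each function. Second, affine functions satisfy A.2 and A.3 with $L_i=0$. Third, for $p=2$ and $Q_i=I$, condition A.2 is the smoothness assumption of [1].

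Let $P_i(\cdot\,;x)$ be the Taylor polynomial of $f_i$ of degree $p$ at $x$. Set $T_i:=P_i$ if $p\le2$. If $p\ge3$, follow [16] and set
$$T_i(x';x):=P_i(x';x)+\frac{pL_i}{(p+1)!}\|x'-x\|_i^{p+1}.$$

**Lemma 2.1.** *The function $T_i(\cdot\,;x)$ is convex, and for all $x',h$,*

$$|f_i(x')-T_i(x';x)|\le L_i\|x'-x\|_i^{p+1},\qquad|\langle\nabla f_i(x')-\nabla T_i(x';x),h\rangle|\le L_i\|x'-x\|_i^{p}\|h\|_i.\tag{2}$$

*Proof.* Put $d=x'-x$. For $0\le j\le p$, Taylor's formula and A.2 bound the $j$-th derivative of $f_i-P_i(\cdot\,;x)$ at $x'$ along $h$ by
$$L_i\|d\|_i^{p+1-j}\|h\|_i^j/(p+1-j)!.$$
This settles the case $p\le2$, where $P_i$ is convex.

For $p\ge3$, the two constants in (2) are at most $L_i/p!$ and $(p+1)L_i/p!$, and neither exceeds $L_i$. The added term has Hessian at least $L_i\|d\|_i^{p-1}Q_i/(p-1)!$. Together with the case $j=2$, this gives $\nabla^2T_i\succeq\nabla^2f_i\succeq0$. □

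### 2.2 The basic method

Define $\bar T_i(x';x):=T_i(x';x)+L_i\|x'-x\|_i^{p+1}$.

**Basic method:**

(0) let a feasible point $x_0$ of (1) be given, and set $k=1$;

(1) compute a solution $x_k$ of
$$\min\{\bar T_0(x;x_{k-1}):\ x\in X,\ \bar T_i(x;x_{k-1})\le0,\ i=1,\dots,m\};$$

(2) set $k\leftarrow k+1$ and return to step 1.

**end**

If $X$ is defined by convex quadratic inequalities, the subproblem is a convex QCQP for $p=1$ and a second-order cone program for $p=2$.

**Theorem 2.2.** *Under A.1–A.3, every $x_k$ is feasible and*
$$f_0(x_k)-f^*\le(1-\theta)^k\,(f_0(x_0)-f^*),\qquad\theta:=\frac1{1+(4\kappa)^{1/p}}.$$

*Proof.* Let $x^*$ solve (1), and suppose that $x=x_{k-1}$ is feasible. Put $d=x^*-x$ and $x_\theta=x+\theta d$. Applying A.3 at $x_\theta$ gives
$$f_i(x_\theta)\le(1-\theta)f_i(x)+\theta f_i(x^*)-\frac{L_i}\kappa\,\theta(1-\theta)^{p+1}\|d\|_i^{p+1}.$$
By (2), $\bar T_i(x_\theta;x)\le f_i(x_\theta)+2L_i\theta^{p+1}\|d\|_i^{p+1}$. Since $\theta\le1/2$, we have $2\kappa\theta^p=(1-\theta)^p/2\le(1-\theta)^{p+1}$. Hence
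$$\bar T_i(x_\theta;x)\le(1-\theta)f_i(x)+\theta f_i(x^*),\qquad i=0,\dots,m.$$
Thus $x_\theta$ is feasible for the subproblem, with value at most $(1-\theta)f_0(x)+\theta f^*$. Both claims now follow from $f_i\le\bar T_i$. □

## 3 Optimality of the basic method

This section has two parts. Subsection 3.1 describes the oracle model and two tools. Subsection 3.2 constructs the hard instances and proves the lower bound.

### 3.1 The oracle model

A method knows $X$, $x_0$, the seminorms and the constants in the assumptions. In one *round* it selects, for each $i$, up to $B$ points of $\mathbb R^n$ and learns the germ of $f_i$ at each of them. In particular, it learns all the derivatives that exist there. The points may depend on $i$ and need not lie in $X$. The method may be randomized, and its computations are free. One iteration of the basic method is one round with $B=1$.

The first tool is a smooth convex function that hides a linear inequality. Call $\ell\in\mathbb R^d$ *admissible* if it has at most two nonzero entries, each equal to $\pm1$.

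**Lemma 3.1.** *There is a constant $C_p\ge1$, depending only on $p$, with the following property. For all $d\ge1$ and $\delta\in(0,1]$ there are convex functions $\psi_\ell:\mathbb R^d\to\mathbb R$, one for each admissible $\ell$, such that:*

*(a) $\psi_\ell$ and $\|\cdot\|^{p+1}$ have $C_p$-Lipschitz $p$-th derivatives in the Euclidean norm;*

*(b) $\psi_\ell(z)=(\langle\ell,z\rangle-\delta)_+^{p+1}$ whenever $\|z\|\le2$;*

*(c) $\psi_\ell=\psi_0$ near $z$ whenever the support of $\ell$ is disjoint from*
$$S(z):=\{s:\ |z_s|\ge\delta\max\{1,\|z\|\}/4\},$$
*and this set has at most $16/\delta^2$ elements.*

The proof is in the appendix. The second tool says that a hidden path can only be discovered one node per round.

**Lemma 3.2.** *Let $V$ be a finite set and fix $v_0\in V$. Consider instances of (1) indexed by $(v_1,\dots,v_K)\in V^K$, with the same objective and the same known data. Suppose that the $m$ constraints are divided into layers $j=0,\dots,K-1$, and that:*

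*(a) a constraint $f_i$ in layer $j$ depends on the index only through $(v_j,v_{j+1})$;*

*(b) there are functions $\bar f_i$ and sets $S_i(x)\subset V$ of size at most $M$, independent of the index, such that a constraint $f_i$ in layer $j$ equals $\bar f_i$ near $x$ whenever $v_j,v_{j+1}\notin S_i(x)$;*

*(c) there is a map $\nu:X\to V$, independent of the index, such that $\nu(x)=v_K$ for every acceptable output $x$.*

*Then, for a uniformly random index, a method using at most $K-1$ rounds returns an acceptable output with probability at most $(2KmBM+1)/|V|$.*

*Proof.* Fix the random choices of the method. Consider a simulated run in which round $k$ is answered correctly for layers $j<k$, and with $\bar f_i$ for layers $j\ge k$.

By (a), the simulated queries of round $k$ depend only on $v_0,\dots,v_{k-1}$. For a query $x$ to a constraint $f_i$ in a layer $j\ge k$, the probability that $S_i(x)$ contains $v_j$ or $v_{j+1}$ is therefore at most $2M/|V|$. There are at most $KmB$ queries to the constraints. If none of these events occurs, then (b) shows that the simulated run is the actual run.

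The simulated output depends only on $v_0,\dots,v_{K-1}$. By (c), it is acceptable with probability at most $1/|V|$. □

### 3.2 The hard instances

Let $\kappa\ge\kappa_p:=60^pC_p$ and $\varepsilon\in(0,1/16]$, and define

$$\delta:=\Big(\frac{2^pC_p}{\kappa}\Big)^{1/p}\le\frac1{30},\qquad K:=\Big\lfloor\frac{\ln(1/(4\varepsilon))}{40\delta}\Big\rfloor\ge\frac{\ln(1/\varepsilon)}{160\delta}.\tag{3}$$

The last inequality holds because the number inside the floor is at least $1$ and $\ln(1/(4\varepsilon))\ge\frac12\ln(1/\varepsilon)$.

The instances force almost a unit of mass to follow a hidden path. Two features prevent uniform convexity from helping a method. The constraints that test a step of the path see only the mass that takes a wrong turn, and at the solution this mass is of order $\delta$. Also, any other node shares at most a fraction $\delta$ of these tests, so mass placed elsewhere creates little slack in them.

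**Nodes.** Let $q$ be the smallest prime with $q\ge\max\{400,7/\delta,K,B\}$. Let $V$ be the set of polynomials of degree at most $7$ over $\mathbb F_q$. Then $|V|=q^8$, and

$$|\{l\in\mathbb F_q:\ v(l)=w(l)\}|\le7\le\delta q\qquad\text{for }v\ne w.\tag{4}$$

Assign to each $w\in V$ a binary word $(h_l(w))_{l\in\mathbb F_q}$ so that distinct words differ in at least $q/4$ places. A greedy choice succeeds: by Hoeffding's inequality each chosen word excludes at most $2^qe^{-q/8}$ words, and $e^{q/8}\ge q^8$ for $q\ge400$. Fix $v_0\in V$.

**A scalar threshold.** Let
$$\varphi(\theta):=\delta^{-p}(\theta-\delta)_+^{p+1}+\theta^{p+1}-\theta,\qquad\theta\ge0.$$
We have $\varphi(2\delta)\le4\delta^2-\delta<0$ and $\varphi(3\delta)\ge2^{p+1}\delta-3\delta>0$. Moreover, $\varphi'\ge p\ge1$ on $[2\delta,\infty)$. Hence $\varphi$ has a root $\bar\theta\in[2\delta,3\delta]$, and

$$\theta\le\bar\theta+\varphi(\theta)_+\qquad\forall\theta\ge0.\tag{5}$$

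Put $\lambda:=1/(1-5\bar\theta)$. Since $5\bar\theta\le1/2$, we have $\lambda\le1+30\delta\le2$.

**The set $X$.** The variables are $\mu_{j,v}$ for $0\le j\le K$ and $\pi_{j,v,l,b}$ for $0\le j<K$, where $v\in V$, $l\in\mathbb F_q$ and $b\in\{0,1\}$. The polytope $X$ consists of the nonnegative vectors satisfying

$$\sum_{v}\mu_{j,v}\le1,\qquad\pi_{j,v,l,0}+\pi_{j,v,l,1}=\mu_{j,v},\tag{6}$$

$$\mu_{j+1,w}\ge\lambda\Big(\mu_{j,v}-\frac5q\sum_{l}\pi_{j,v,l,1-h_l(w)}\Big)\qquad\forall v,w\in V,\ j<K.\tag{7}$$

One may read $\mu_{j,v}$ as the mass at node $v$ in layer $j$. The variable $\pi_{j,v,l,b}$ is the part of it that votes for the value $b$ in place $l$ of the next node's word.

**The functions.** The objective is $f_0(x):=1-\mu_{0,v_0}$, with $L_0=0$, and the starting point is $x_0=0$. There is one constraint for each $i=(j,l,a,b)$ with $j<K$, $l,a\in\mathbb F_q$ and $b\in\{0,1\}$. Thus $m=2Kq^2$. This constraint belongs to layer $j$ and involves only the block
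$$z_i(x):=(\pi_{j,v,l,b})_{v:\,v(l)=a}.$$
Its seminorm is $\|x\|_i:=\|z_i(x)\|$.

Given a path $(v_1,\dots,v_K)$, call the constraint *marked* if
$$a=v_j(l)\quad\text{and}\quad b=1-h_l(v_{j+1}).$$
Let $\ell_i$ be the unit vector of the coordinate $v_j$ if $i$ is marked, and let $\ell_i=0$ otherwise. Define

$$f_i(x):=\|z\|^{p+1}-\sum_vz_v+\delta^{-p}\psi_{\ell_i}(z),\qquad z=z_i(x).\tag{8}$$

**Lemma 3.3.** *Each of these instances satisfies A.1–A.3 with $L_i=2C_p\delta^{-p}$ for $i\ge1$. The point $x_0$ is feasible, $f_0(x_0)=1$, and $f^*=0$.*

*Proof.* Condition A.2 follows from Lemma 3.1(a). By [14, Lemma 4],
$$\|z'\|^{p+1}\ge\|z\|^{p+1}+\langle\nabla\|z\|^{p+1},z'-z\rangle+2^{1-p}\|z'-z\|^{p+1}.$$
Since $L_i/\kappa=2^{1-p}$ by (3), condition A.3 holds. Also $0\in X$ and $f_i(0)=0$ for $i\ge1$, and $f_0\ge0$ on $X$.

It remains to exhibit a feasible point with $f_0=0$. Set
$$\mu_{j,v_j}=1,\qquad\pi_{j,v_j,l,1-h_l(v_{j+1})}=\bar\theta,\qquad\pi_{j,v_j,l,h_l(v_{j+1})}=1-\bar\theta,$$
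and let all other variables vanish. Then (6) holds. For (7) there are three cases.

- If $v\ne v_j$, the right side is zero.
- If $v=v_j$ and $w=v_{j+1}$, the right side is $\lambda(1-5\bar\theta)=1=\mu_{j+1,w}$.
- If $v=v_j$ and $w\ne v_{j+1}$, at least $q/4$ terms of the sum equal $1-\bar\theta\ge9/10$, so the right side is negative.

By Lemma 3.1(b), a marked constraint has value $\varphi(\bar\theta)=0$. In an unmarked constraint, $z\ge0$ and $\|z\|\le1$. Hence $\psi_0(z)=0$ and $\|z\|^{p+1}\le\sum_vz_v$. □

The next lemma shows that every approximate solution reveals the end of the path.

**Lemma 3.4.** *Let $x\in X$ satisfy $f_0(x)\le\varepsilon$ and $f_i(x)\le\delta\varepsilon$ for all $i\ge1$. Then $\mu_{K,v_K}>1/2$.*

*Proof.* Let $e_j:=1-\mu_{j,v_j}\ge0$, so that $e_0\le\varepsilon$. Fix $j<K$. For $l\in\mathbb F_q$, put
$$\theta_l:=\pi_{j,v_j,l,1-h_l(v_{j+1})},\qquad\chi_l:=\sum_{v\ne v_j,\ v(l)=v_j(l)}\mu_{j,v}.$$

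Consider the marked constraint with indices $j$ and $l$. Its block $z$ satisfies $\theta_l\le\|z\|\le1$ and $\sum_vz_v\le\theta_l+\chi_l$. By (8) and Lemma 3.1(b), its value is at least $\varphi(\theta_l)-\chi_l$. Therefore (5) yields
$$\theta_l\le\bar\theta+\delta\varepsilon+\chi_l.$$

By (4) and (6),
$$\frac1q\sum_l\chi_l\le\delta\sum_{v\ne v_j}\mu_{j,v}\le\delta e_j.$$

Now apply (7) with $v=v_j$ and $w=v_{j+1}$:
$$1-e_{j+1}\ge\lambda\big(1-e_j-5\bar\theta-5\delta(\varepsilon+e_j)\big)=1-\lambda e_j-5\lambda\delta(e_j+\varepsilon).$$
Since $\lambda\le1+30\delta\le2$, this gives $e_{j+1}+\varepsilon\le(1+40\delta)(e_j+\varepsilon)$. By (3), we conclude that
$$e_K+\varepsilon\le2\varepsilon\,e^{40\delta K}\le1/2.\qquad\square$$

**Theorem 3.5.** *Let $\kappa\ge\kappa_p$, $\varepsilon\in(0,1/16]$ and $B\ge1$. The instances above satisfy A.1–A.3, have the same known data, and have initial gap $f_0(x_0)-f^*=1$. Consider any randomized method that uses fewer than*
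$$\frac{\kappa^{1/p}\ln(1/\varepsilon)}{320\,C_p^{1/p}}$$
*rounds. On at least one of the instances, with probability greater than $1/2$, it fails to return a point $x\in X$ with*
$$f_0(x)-f^*\le\varepsilon,\qquad f_i(x)\le\delta\varepsilon\quad(i=1,\dots,m).$$
*The dimension and the number of constraints, including those defining $X$, are polynomial in $\kappa$, $\ln(1/\varepsilon)$ and $B$. For $B=1$, we have $m=\mathcal O(\kappa^{3/p}\ln^3(1/\varepsilon))$.*

*Proof.* The first assertion is Lemma 3.3. By (3), the method uses at most $K-1$ rounds, so we check the hypotheses of Lemma 3.2.

Hypothesis (a) is clear. For (b), let $\bar f_i$ be (8) with $\ell_i=0$, and let $S_i(x):=S(z_i(x))$. Lemma 3.1(c) applies with $M=16/\delta^2\le q^2$. For (c), let $\nu(x)$ maximize $\mu_{K,v}$ over $v$, and use (6) and Lemma 3.4.

Since $K,B\le q$ and $m\le2q^3$, the average success probability is at most $(4q^7+1)/q^8<1/2$. Finally, (3) and Bertrand's postulate give $q=\mathcal O(K+B)$, from which the size estimates follow. □

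Theorems 2.2 and 3.5 together give the following.

**Corollary 3.6.** *For $\kappa\ge\kappa_p$ and $\varepsilon\le1/16$, consider all problems satisfying A.1–A.3 with a feasible starting point. The worst-case number of rounds needed to find a feasible $x$ with $f_0(x)-f^*\le\varepsilon(f_0(x_0)-f^*)$ is $\Theta(\kappa^{1/p}\ln(1/\varepsilon))$. This holds for deterministic methods and for randomized methods that succeed with probability at least $1/2$.*

We close the section with three observations.

First, allowing a mild dependence on $m$ does not restore acceleration. Taking $\varepsilon=1/16$ shows that a bound $\kappa^\alpha m^\beta$ with $\beta\ge0$, times logarithms of the problem size, requires $p\alpha+3\beta\ge1$. For $p=1$, a method with the factor $\sqrt\kappa$ must pay at least $m^{1/6}$ up to logarithms.

Second, the nonlinear constraints involve disjoint sets of variables. All coupling between them is linear and known.

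Third, the degeneracy of the seminorms is inessential. Use the norms $\|x\|_{i,\eta}:=(\|z_i(x)\|^2+\eta^2\|x\|^2)^{1/2}$, and replace $\|z\|^{p+1}$ in (8) by $\|x\|_{i,\eta}^{p+1}-\gamma_i$. Here $\gamma_i$ is the maximum over $X$ of $\|x\|_{i,\eta}^{p+1}-\|z_i(x)\|^{p+1}$. Conditions A.1–A.3 persist, and on $X$ the new function lies between $f_i-\gamma_i$ and $f_i$. For small $\eta$, the theorem therefore holds with $\delta\varepsilon/2$ in place of $\delta\varepsilon$.

## 4 Acceleration with known diameters

In this section we assume A.1, A.2 and A.4, with $m\ge1$. Enlarging $L_i$ if necessary, we take $L_i>0$ and define
$$c_i:=(p+1)^{p+1}L_iD_i^{p+1},\qquad|h|_i:=\|h\|_i/D_i,\qquad A_k:=k^{p+1}.$$

### 4.1 The accelerated method

**Accelerated method:**

(0) choose $x_0=z_0\in X$, set $u_{0,i}=0$ and $w_{0,i}=1/m$ for $i=1,\dots,m$, and set $k=1$;

(1) with $\tau_k=1-A_{k-1}/A_k$ and $\xi_k(z)=(1-\tau_k)x_{k-1}+\tau_kz$, query the oracle at $\xi_k(z_{k-1})$ and form
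$$\hat F_i(z):=\frac{A_k}{c_i}\,T_i\big(\xi_k(z);\xi_k(z_{k-1})\big),\qquad i=0,\dots,m;$$

(2) compute a solution $(z_k,t_k)$ of
$$\begin{aligned}\min_{z\in X,\ t\in[0,1]^m}\quad&\hat F_0(z)+3|z-z_{k-1}|_0^2+\sum_{i=1}^mw_{k-1,i}\big(t_i+3|z-z_{k-1}|_i^2\big)\\\text{s.t.}\quad&\hat F_i(z)\le u_{k-1,i}+t_i,\qquad i=1,\dots,m;\end{aligned}$$

(3) set $x_k=\xi_k(z_k)$ and, for $i=1,\dots,m$,
$$\eta_{k,i}=t_{k,i}+|z_k-z_{k-1}|_i^2,\qquad u_{k,i}=u_{k-1,i}+\eta_{k,i},\qquad w_{k,i}=w_{k-1,i}\Big(1+\frac{\eta_{k,i}}4\Big);$$

(4) set $k\leftarrow k+1$ and return to step 1.

**end**

For $p\le2$ and $X$ defined by convex quadratic inequalities, step 2 is one convex QCQP. The method uses no line search and needs neither $f^*$ nor a bound on the multipliers. The number $u_{k,i}$ records the violation of constraint $i$. The weight $w_{k,i}$ makes it more costly both to violate that constraint and to move in its seminorm.

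Let $x^*$ solve (1). At iteration $k$, write $F_i(z):=A_kf_i(\xi_k(z))/c_i$. Convexity gives

$$F_i(x^*)\le\big(A_{k-1}f_i(x_{k-1})+(A_k-A_{k-1})f_i(x^*)\big)/c_i.\tag{9}$$

**Lemma 4.1.** *For every $z\in X$ and $i=0,\dots,m$,*

$$|F_i(z)-\hat F_i(z)|\le|z-z_{k-1}|_i^2\le1,\tag{10}$$

$$\hat F_i(z)+\langle\nabla\hat F_i(z),x^*-z\rangle\le F_i(x^*)+2|z-z_{k-1}|_i^2.\tag{11}$$

*Proof.* Since $\tau_k\le(p+1)/k$, we have $A_k\tau_k^{p+1}\le(p+1)^{p+1}$. Thus (2) bounds $|F_i(z)-\hat F_i(z)|$ by $|z-z_{k-1}|_i^{p+1}$, and (10) follows from A.4.

If $p=1$, then $\hat F_i$ is an affine minorant of $F_i$, and (11) is immediate. If $p\ge2$, then (2) also gives
$$|\langle\nabla F_i(z)-\nabla\hat F_i(z),x^*-z\rangle|\le|z-z_{k-1}|_i^p\,|x^*-z|_i\le|z-z_{k-1}|_i^2.$$
Combine this with (10) and the convexity of $F_i$. □

**Proposition 4.2.** *The method is well defined. With $E_k:=A_k(f_0(x_k)-f^*)/c_0$, we have, for all $k\ge0$ and $i\ge1$,*

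$$\frac{A_kf_i(x_k)}{c_i}\le u_{k,i}\le5\ln(mw_{k,i}),\qquad E_k+\sum_{i=1}^mw_{k,i}\le7.\tag{12}$$

*Proof.* We argue by induction on $k$, and also show that
$$\Phi_k:=E_k+3|x^*-z_k|_0^2+\sum_{i=1}^mw_{k,i}\big(1+3|x^*-z_k|_i^2\big)$$
is nonincreasing. The case $k=0$ is clear, and $\Phi_0\le7$.

Let $k\ge1$. Abbreviate $u_i=u_{k-1,i}$ and $w_i=w_{k-1,i}$, and put $w_0=1$. For $i\ge1$, the induction hypothesis and (9) give $F_i(x^*)\le u_i$. By (10), the point $x^*$ therefore lies in the compact convex set
$$C:=\{z\in X:\ \hat F_i(z)\le u_i+1,\ i=1,\dots,m\}.$$
Hence step 2 has a solution. Moreover, $t_{k,i}=(\hat F_i(z_k)-u_i)_+$, and $z_k$ minimizes over $C$ the function
$$\hat F_0(z)+\sum_{i\ge1}w_i(\hat F_i(z)-u_i)_++3\sum_{i\ge0}w_i|z-z_{k-1}|_i^2.$$

Put $\Delta=z_k-z_{k-1}$. By (10), $F_i(z_k)\le u_i+t_{k,i}+|\Delta|_i^2=u_{k,i}$. Also $\eta_{k,i}\in[0,2]$, and $\ln(1+\eta/4)\ge\eta/5$ on this interval. This proves the first part of (12).

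The optimality condition at $z_k$ provides numbers $\alpha_i\in[0,1]$ with $\alpha_i(\hat F_i(z_k)-u_i)=t_{k,i}$ such that
$$\begin{aligned}0\le{}&\langle\nabla\hat F_0(z_k),x^*-z_k\rangle+\sum_{i\ge1}w_i\alpha_i\langle\nabla\hat F_i(z_k),x^*-z_k\rangle\\&+3\sum_{i\ge0}w_i\big(|x^*-z_{k-1}|_i^2-|x^*-z_k|_i^2-|\Delta|_i^2\big).\end{aligned}$$
By (9)–(11), the first term is at most
$$F_0(x^*)-F_0(z_k)+3|\Delta|_0^2\le E_{k-1}-E_k+3|\Delta|_0^2.$$
For $i\ge1$, inequality (11) and $F_i(x^*)\le u_i$ give
$$\alpha_i\langle\nabla\hat F_i(z_k),x^*-z_k\rangle\le-t_{k,i}+2|\Delta|_i^2.$$
Substituting these bounds, we obtain

$$E_k+\sum_{i\ge1}w_i\eta_{k,i}+3\sum_{i\ge0}w_i|x^*-z_k|_i^2\le E_{k-1}+3\sum_{i\ge0}w_i|x^*-z_{k-1}|_i^2.\tag{13}$$

Since $1+3|x^*-z_k|_i^2\le4$, the update of the weights satisfies
$$w_{k,i}\big(1+3|x^*-z_k|_i^2\big)\le w_i\big(1+3|x^*-z_k|_i^2\big)+w_i\eta_{k,i}.$$
Together with (13), this gives $\Phi_k\le\Phi_{k-1}\le7$, and the second part of (12) follows. □

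**Theorem 4.3.** *Under A.1, A.2 and A.4, the following hold for every $k\ge1$:*

*(a) $x_k\in X$ and $f_0(x_k)-f^*\le7c_0/k^{p+1}$;*

*(b) if $y^*\in\mathbb R^m_+$ satisfies $f_0+\sum_iy_i^*f_i\ge f^*$ on $X$, and $Y:=\sum_iy_i^*c_i/c_0$, then*
$$f_i(x_k)\le\frac{10\,c_i\ln(m(7+5Y))}{k^{p+1}},\qquad i=1,\dots,m;$$

*(c) whether or not a multiplier exists, with $\omega:=f^*-\min_Xf_0$,*
$$f_i(x_k)\le\frac{5\,c_i\ln\big(m(7+k^{p+1}\omega/c_0)\big)}{k^{p+1}},\qquad i=1,\dots,m.$$

*Proof.* Statement (a) follows from (12). Let $W:=m\max_iw_{k,i}\ge1$. By (12), we have $A_kf_i(x_k)\le5c_i\ln W$ and $W\le m(7-E_k)$. Since $E_k\ge-A_k\omega/c_0$, this proves (c).

In case (b), we have $E_k\ge-5Y\ln W\ge-5Y\sqrt W$. Hence $\sqrt W\le m(7+5Y)$, and (b) follows. □

### 4.2 Optimality of the rate and the role of the radii

**Theorem 4.4.** *For all $k,B\ge1$ there is a finite family of instances satisfying A.1, A.2 and A.4, with $m=k+1$, $f_0=0$, $L_i=C_p$ and $D_i=2$, that has the following property. Any randomized method using $k$ rounds fails on some instance, with probability greater than $1/2$, to return $x\in X$ with*
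$$\max_{i\ge1}f_i(x)\le(8(k+1))^{-(p+1)}.$$

*Proof.* Let $K=k+1$ and $\delta=1/(8K)$, and let $V$ be a large finite set containing $v_0$. The variables are vectors $\mu_0,\dots,\mu_K\in\mathbb R^V$. The set $X$ is given by $\mu_j\ge0$, $\sum_v\mu_{j,v}\le1$ and $\mu_{0,v_0}=1$.

Layer $j$ has the single constraint $\psi_\ell(\mu_j,\mu_{j+1})\le0$, where $\ell$ represents the linear form $\mu_{j,v_j}-\mu_{j+1,v_{j+1}}$. Its seminorm is $\|(\mu_j,\mu_{j+1})\|$. Placing unit mass on each $v_j$ gives a feasible point.

Suppose that $x\in X$ violates no constraint by more than $\delta^{p+1}$. Lemma 3.1(b) gives $\mu_{j+1,v_{j+1}}\ge\mu_{j,v_j}-2\delta$, and hence $\mu_{K,v_K}\ge3/4$. By Lemma 3.1(c), Lemma 3.2 applies with $M=16/\delta^2$. Its bound is below $1/2$ when $|V|$ is large enough. □

Here $Y=0$, so Theorem 4.3(b) is sharp up to the factor $\ln(7m)$. For $p=2$, the rate $k^{-7/2}$ of [12] is thus unavailable when each constraint has its own norm.

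Our last result locates the obstruction in Section 3. Under A.3, acceleration returns once the distance to the solution is known in each seminorm.

**Corollary 4.5.** *Assume A.1–A.3, and let $x_0$ be feasible with gap $g:=f_0(x_0)-f^*$. Suppose that we know numbers $\bar g,r_0,\dots,r_m$ such that, for some solution $x^*$,*
$$\bar g/2\le g\le\bar g,\qquad r_i/2\le\|x^*-x_0\|_i\le r_i.$$
*Then a feasible point with gap at most $3g/4$ can be found in $\mathcal O\big((\kappa\ln(m+1))^{1/(p+1)}\big)$ rounds.*

*Proof.* Put $s_i:=(L_i/\kappa)(r_i/4)^{p+1}$ and $X':=\{x\in X:\|x-x_0\|_i\le r_i\ \forall i\}$. By A.3, the midpoint of $x_0$ and $x^*$ solves the system
$$x\in X',\qquad f_0(x)-f_0(x_0)+\bar g/4+s_0\le0,\qquad f_i(x)+s_i\le0\quad(i\ge1).$$
If $L_ir_i=0$, then $f_i=T_i(\cdot\,;x_0)$ on $X'$. The corresponding inequality is known after one round and can be included in $X'$.

Apply Theorem 4.3(b) to the remaining inequalities, with zero objective, $y^*=0$ and $D_i=2r_i$. Their violations are at most $s_i$ as soon as
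$$k\ge8(p+1)\big(10\kappa\ln(7m+7)\big)^{1/(p+1)}.$$
Then $x_k$ is feasible for (1), and $f_0(x_k)\le f_0(x_0)-g/4$. □

Two questions remain open. We do not know the exact complexity under A.3 when $m$ is much smaller than $\kappa^{3/p}$. Nor do we know whether the factor $\ln m$ in Theorem 4.3 is necessary.

## A Appendix

*Proof of Lemma 3.1.* Fix a $C^\infty$ probability density $\varrho$ supported in $(1,2)$, and define
$$G(\alpha,\beta):=\int\max\{\xi\alpha,\beta,0\}^{p+1}\varrho(\xi)\,d\xi,\qquad\psi_\ell(z):=\frac{G(\langle\ell,z\rangle-\delta,\ \|z\|-2)}{G(1,0)}.$$
The function $G$ is convex, nondecreasing in both arguments, and positively homogeneous of degree $p+1$. Hence $\psi_\ell$ is convex. Moreover,

$$G(\alpha,\beta)=G(1,0)\,\alpha_+^{p+1}\ \text{ if }\beta\le0,\qquad G(\alpha,\beta)=\beta_+^{p+1}\ \text{ if }2\alpha\le\beta_+.\tag{14}$$

The first identity proves (b).

For (c), the size of $S(z)$ is bounded by summing squares of coordinates. If the support of $\ell$ avoids $S(z)$, then
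$$\langle\ell,z\rangle<\frac\delta2\max\{1,\|z\|\}\le\delta+\frac12(\|z\|-2)_+.$$
The strict inequality persists near $z$, so the second identity in (14) gives $\psi_\ell=\psi_0$ there.

It remains to prove (a). For $\alpha>0$ we have $G(\alpha,\beta)=\alpha^{p+1}\Gamma(\beta/\alpha)$, where
$$\Gamma(s)=s^{p+1}\int_{-\infty}^s\varrho(\xi)\,d\xi+\int_s^\infty\xi^{p+1}\varrho(\xi)\,d\xi$$
is $C^\infty$. Together with (14), this shows that $G$ has a locally Lipschitz $p$-th derivative away from the origin. By homogeneity, $G$ is $C^p$ on $\mathbb R^2$ with a globally Lipschitz $p$-th derivative.

Below, $C$ denotes constants depending only on $p$. Homogeneity and (14) also show that, for $j\le p$, the derivative $D^jG$ has norm at most $C(\alpha_++\beta_+)^{p+1-j}$ and local Lipschitz constant at most $C(\alpha_++\beta_+)^{p-j}$.

Let $J(z):=(\langle\ell,z\rangle-\delta,\|z\|-2)$. At $(\alpha,\beta)=J(z)$ we have $\alpha_++\beta_+\le3\|z\|$. For $z\ne0$ and $1\le k\le p+1$, we have $\|D^kJ(z)\|\le C\|z\|^{1-k}$. This constant does not depend on the dimension, since a $k$-th directional derivative of the norm involves only $k+1$ vectors.

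By the chain rule, $D^p(G\circ J)$ is a finite sum of terms
$$D^jG(J)\big[D^{k_1}J,\dots,D^{k_j}J\big],\qquad k_1+\dots+k_j=p.$$
Each term has local Lipschitz constant at most
$$C\|z\|^{p-j}\|z\|^{j-p}+C\|z\|^{p+1-j}\|z\|^{j-p-1}=2C.$$
As $\psi_\ell$ vanishes near the origin, this proves (a) for $\psi_\ell$. The same computation, with $t^{p+1}$ in place of $G$ and $\|z\|$ in place of $J$, bounds the $(p+1)$-th derivative of $\|\cdot\|^{p+1}$ away from the origin. Its derivatives of order at most $p$ tend to zero at the origin, which completes the proof. □
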